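# OneLook: The Exact Price of Single-Probe Evaluation in Gaussian Sequential Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential search with tunable fidelity, a cascade chooses how accurately to judge each response, but judges it only once. We determine how much this restriction can cost. We assume known independent Gaussian qualities, Gaussian judging priced linearly in a continuous precision, and the option to abstain. Each generation cost is at most one eighth of the model's mean quality. We prove that the worst-case ratio between the best single-probe utility and the best utility with unlimited re-probing is exactly
$$\theta=4\max_{u>0}\,u\,\mathbb E(Z-u)^+=0.4049\ldots,\qquad Z\sim\mathcal N(0,1).$$
An explicit policy, `OneLook`, attains this ratio with all fidelities fixed in advance, so adaptive fidelity does not improve the worst-case guarantee. We also bound the number of probes per response needed for a $1-\varepsilon$ fraction of the optimum. For $K\ge2$ already generated responses with nonnegative means, it lies between $\Omega(\varepsilon^{-1/2})$ and $O(\varepsilon^{-1}\log(K/\varepsilon))$.

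## 1 Introduction

A model cascade pays both to generate responses and to judge them. Huang, Liu and Shan [1] make the accuracy of the judge a decision variable. Their oracle adapts the probing order, the fidelity and the stopping time, and their algorithm `DialBandit` is measured by its regret against that oracle.

The oracle probes each response at most once. Yet `DialBandit` itself requests second evaluations of a response, which it uses only to estimate noise. A policy could use such evaluations to decide: it could discard poor responses after a cheap look and return to the close calls. We ask how far this can raise the benchmark of [1].

Three difficulties arise. **First**, a policy that revisits responses interleaves them adaptively, and even the one-response problem has no known closed-form solution. **Second**, a sharp constant requires a bound on that problem that is tight for weak judges and accurate for all others. **Third**, one fidelity per model must work against every score that the other models may produce.

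Our contributions, in the model of Section 3, are as follows.

- **A lower bound.** On some instances, every single-probe policy earns at most $\theta+o(1)$ of the optimum, however it adapts. Re-probing can therefore multiply the oracle's utility by nearly $1/\theta\approx2.47$.
- **A matching policy.** When generation costs are at most one eighth of mean qualities, `OneLook` earns at least a $\theta$ fraction on every instance (Theorem 6.4). It applies Weitzman's rule with fixed fidelities.
- **The number of probes.** With zero generation costs and nonnegative means, polynomially many probes in $1/\varepsilon$ are necessary and sufficient for a $1-\varepsilon$ fraction (Theorem 6.5). The lower bound needs only two responses. The two exponents do not match.

## 2 Related Work

**Sequential search.** Weitzman [2] solved search with one fixed inspection per box, and we use the capped-value form of his solution [3]. For richer inspection processes, Whittle [4] bounded the optimum through one-arm problems. Scully and Doval [5] and Chawla et al. [6] showed how one-arm approximations compose. Our passage from one arm to many is theirs. Chawla, Christou and Dang [7] prove that committing to an inspection strategy for each arm loses at most a factor $e/(e-1)$. A committed strategy may still inspect many times, so this does not bound the loss from a single probe.

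**Sequential testing.** One arm against a fixed baseline is Chernoff's test for the sign of a normal mean [8]. Bounding it by solutions of the heat equation is Bather's method [9], and our Gaussian envelope is a form of his outer bound. Frazier and Powell [10] maximize the value of information per sample in one batch, which is the maximization that defines $\theta$. Chick and Frazier [11] compare batch-based and sequential stopping rules. Bartroff [12] studies the number of stages in a single test. To our knowledge, no sharp guarantee over heterogeneous arms and all judge prices was known. Theorem 6.5 uses the two-product value function of Ke, Shen and Villas-Boas [13], which we verify directly.

**Routing and online search.** Fisch et al. [14] treat routing with one costly Gaussian value estimate as a Pandora problem. Liu et al. [15] obtain near-optimal regret for online Pandora's box. Both allow one paid inspection per candidate, as does [1].

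## 3 Problem Formulation

**Observation model.** Arm $i\in[K]$ has an independent quality $Q_i\sim\mathcal N(\mu_i,\kappa_i^2)$, in utility units, with $\kappa_i>0$. Generating its response costs $g_i$, paid once. A probe of precision $t>0$ then costs $c_it$, where $c_i>0$. It returns $Q_i$ plus independent $\mathcal N(0,1/t)$ noise. This is the repeated-judging protocol of [1], with the number of judge calls treated as continuous. All parameters are known.

**Policies and utility.** A policy generates and probes adaptively, and may randomize. It ends by returning a generated response, probed or not, or by abstaining for reward $0$. Its utility is the expected returned quality minus expected costs.

**Definition 3.1 (Probe budget).** $W_r$ is the supremum of utility over policies that probe each arm at most $r$ times, and $W_\infty=\sup_rW_r$.

Thus $W_1$ bounds every single-round policy of [1] under this protocol. We do not use the index theorem of [1].

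**Variance clock.** Total precision $t$ removes $v=\kappa_i^2-(\kappa_i^{-2}+t)^{-1}$ of the prior variance. The posterior mean is then $X_i=\mu_i+B_i(v)$, for independent standard Brownian motions $B_i$. The amount paid is
$$C_i(v)=\frac{c_iv}{\kappa_i^2(\kappa_i^2-v)}.$$
A probe advances $v$ by an amount chosen beforehand. In units of $\kappa_i$, the cost is $C(v)=cv/(1-v)$, with *normalized price* $c=c_i/\kappa_i^3$.

**Notation.** Let $\phi,\Phi$ be the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $\psi(u)=\mathbb E(Z-u)^+$. The function $u\psi(u)$ is maximized at the root $u_0=0.6120\ldots$ of $\phi(u)=2u\bar\Phi(u)$. Put $\psi_0=\psi(u_0)=0.1654\ldots$, so that $\theta=4u_0\psi_0\in(0.404,0.405)$.

For a prize $X$ and a cost $\gamma\ge0$, the *index* $\xi$ solves $\mathbb E(X-\xi)^+=\gamma$, with $\xi=\operatorname{ess\,sup}X$ if $\gamma=0$. The *capped value* $[X;\gamma]=\min(X,\xi)$ satisfies
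$$\mathbb E([X;\gamma]-y)^+=\big(\mathbb E(X-y)^+-\gamma\big)^+.\tag{1}$$
Weitzman's rule opens independent boxes $(X_i,\gamma_i)$ in decreasing order of index. It stops when the best prize seen, or $0$, is at least every remaining index. Its utility is $\mathbb E\max(0,\max_i[X_i;\gamma_i])$ [2, 3].

**Standing assumption.** An instance is *admissible* if $0\le g_i\le\mu_i/8$ for every $i$.

## 4 Oracle Bound with Unlimited Probes

We replace all future judging of an arm by a free random bonus that is at least as valuable.

**Definition 4.1 (Envelope).** An envelope for normalized price $c$ is a family of bounded symmetric random variables $(N_v)_{0\le v<1}$ such that $U(x,v)=\mathbb E(x+N_v)^+$ satisfies
$$\mathbb E\,U(x+\sqrt hZ,v+h)-U(x,v)\le C(v+h)-C(v)\tag{2}$$
for all $x$ and all $0\le v\le v+h<1$.

**Lemma 4.2 (Two Envelopes).** *For every $c>0$, there are envelopes in which $N_0$ has the following laws on an interval $[-b,b]$.*

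*(i) **Cosine.** The density is proportional to $\cos(\omega x/b)$, where $\omega\in(0,\pi/2)$ solves $\cos^2\omega=2c\sin\omega$ and $b=\omega/(2\cos\omega)$.*

*(ii) **Gaussian.** $N_0$ is $Z$ conditioned on $|Z|\le b$, where $b$ solves $c=\phi(b)/(4\Phi(b)-2)$.*

**Theorem 4.3 (Oracle Bound).** *Choose an envelope $(N_{i,v})$ for each arm, and let $R_i=[\mu_i+\kappa_iN_{i,0};g_i]$ be independent. Then $W_\infty\le\mathbb E\max(0,R_1,\dots,R_K)$.*

Both proofs are in Appendix A.

## 5 `OneLook` for Single-Probe Search

For each normalized price, we fix an envelope and a standard deviation $s$ for the posterior mean.

| Price | Envelope | $s$ |
|---|---|---|
| $c\ge0.22$ | cosine | the root in $(0,1)$ of $(1-s^2)\psi_0=cs$ |
| $0.1\le c<0.22$ | cosine | $1/2$ |
| $c<0.1$ | Gaussian | $3/5$ |

**Algorithm 1** `OneLook`

1. For each arm, obtain $b$ and $s$ from the table at $c=c_i/\kappa_i^3$.
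2. If $\mu_i\ge\kappa_ib$, never judge the arm. Its box has prize $\mu_i$ and cost $g_i$.
3. Otherwise, fix the precision $s^2/(\kappa_i^2(1-s^2))$. Its box has prize $\mu_i+\kappa_isZ_i$ and cost $g_i+\kappa_iC(s^2)$.
4. Run Weitzman's rule on these boxes.

## 6 Theoretical Analysis

**Analysis roadmap.** We first compare one probe with the envelope scaled by $\theta$ (Lemmas 6.1 and 6.2). We then construct hard instances in the limit of weak judges (Lemma 6.3). The two bounds meet in Theorem 6.4.

### 6.1 One-arm comparison

Take $\kappa=1$, and let $N=N_0$, $b$ and $s$ be as in the table. Write $f(x)=\mathbb E(sZ-x)^+-C(s^2)$.

**Lemma 6.1 (Tail Comparison).** *For every $c>0$:*

*(i) $f(\theta b)\ge0$;*

*(ii) $\mathbb P(\theta N>x)\le\bar\Phi(x/s)$ for $x\ge0$;*

*(iii) $\mathbb P(\theta N>x)\le\theta\,\bar\Phi(x/s)$ for $x>1.15s$.*

**Lemma 6.2 (Local Dominance).** *Let $0\le g\le\mu/8$ and $R=[\mu+N;g]$. Let $R'$ be the capped value of the box built by `OneLook`. Then $\mathbb E(R'-y)^+\ge\mathbb E(\theta R-y)^+$ for all $y\ge0$.*

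Appendix B proves both lemmas.

### 6.2 The exact ratio

In the *linear model*, posterior means are independent standard Brownian motions started at $0$. Generation is free, and advancing a clock by $v$ costs $v$. Each policy must have a deterministic bound on its total clock time. Let $\widetilde W_r(K)$ be the analogue of $W_r$ with $K$ arms.

**Lemma 6.3 (Weak Judges).**

*(i) For $K$ arms with $\mu_i=g_i=0$, $\kappa_i=1$ and $c_i=c$, we have $cW_r\to\widetilde W_r(K)$ as $c\to\infty$, for each $1\le r\le\infty$.*

*(ii) $\widetilde W_1(K)\le\theta/4$ for all $K$, whereas $\liminf_{K\to\infty}\widetilde W_\infty(K)\ge1/4$.*

*(iii) $\widetilde W_\infty(2)>0$, and $\widetilde W_r(2)\le(1-a/r^2)\widetilde W_\infty(2)$ for all $r\ge1$ and an absolute constant $a>0$.*

Appendix C gives the proof.

**Theorem 6.4 (Exact Price of a Single Probe).** *On every admissible instance, `OneLook` has utility at least $\theta W_\infty$. Over admissible instances with any number of arms,*
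$$\inf\frac{W_1}{W_\infty}=\theta.$$

*Proof.* The utility of `OneLook` is $\mathbb E\max(0,R'_1,\dots,R'_K)$. Replace $R'_i$ by an independent copy of $\theta R_i$, one coordinate at a time. Given the other coordinates, the maximum has the form $Y+(R'_i-Y)^+$ with $Y\ge0$. By Lemma 6.2, no replacement increases its expectation. The utility is therefore at least $\theta\,\mathbb E\max(0,R_1,\dots,R_K)$, which is at least $\theta W_\infty$ by Theorem 4.3.

For the converse, apply Lemma 6.3(i) and (ii), taking $K$ large and then $c$ large. ∎

**Theorem 6.5 (Number of Probes).** *Let $r(\varepsilon,K)$ be the least $r\ge1$ such that $W_r\ge(1-\varepsilon)W_\infty$ on all instances with at most $K$ arms, $g_i=0$ and $\mu_i\ge0$. There are absolute constants $a_1,a_2>0$ such that, for $K\ge2$ and $0<\varepsilon\le1/2$,*
$$a_1\varepsilon^{-1/2}\le r(\varepsilon,K)\le a_2\,\varepsilon^{-1}\log(K/\varepsilon).$$

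The lower bound follows from Lemma 6.3(i) and (iii). It arises because the optimal policy always judges the current leader, and a probe cannot be interrupted when the lead changes. The upper bound is proved in Appendix D.

**Discussion and limitations.** The loss in Theorem 6.4 persists with positive generation costs and no abstention, as in [1]. For fixed $K$, utilities are continuous in $\mu_i$ and $g_i$, so we may take $\mu_i=8g_i>0$ small. The re-probing policy of Appendix C.2 can return its last arm instead of abstaining.

Some restriction on generation costs is necessary. Appendix C.2 gives an instance with $g=\mu$ and $W_1=0<W_\infty$. We have not optimized the fraction $1/8$.

The guarantee extends to returning an independent set of a matroid, with qualities added. The maximum weight of an independent set depends on one weight $w_i$ as $A+(w_i-Y)^+$ with $Y\ge0$. So Theorem 4.3 and the replacement step carry over. The greedy index policy earns the expected maximum weight under capped values [16], and it replaces step 4.

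Our positive results use continuous precision with linear cost. They do not cover arbitrary noise curves or unknown parameters.

## 7 Conclusion

On admissible Gaussian instances with linear judging cost, re-probing improves the single-probe oracle by a factor of at most $1/\theta\approx2.47$, and this factor is sharp. Fixed fidelities already attain the best worst-case ratio. The correct exponent of $1/\varepsilon$ in Theorem 6.5 remains open.

## A Supplementary for Section 4

### A.1 Proof of Lemma 4.2

**A sufficient condition.** Let $\varrho(x,v)$ be smooth, even in $x$, and satisfy $\varrho_v+\frac12\varrho_{xx}=0$. Suppose it is a probability density on $[-\beta(v),\beta(v)]$ for a smooth function $\beta$, and let $N_v$ have this density. We suppress the argument $v$.

Differentiating the total mass gives $2\beta'\varrho(\beta)=\varrho_x(\beta)$. For $|x|<\beta$, we have $U=\int_{-\beta}^x(x-w)\varrho(w)\,dw$. Hence $U_{xx}=\varrho(x)$, and integration by parts gives
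$$U_v=(x+\beta)\big[\beta'\varrho(\beta)-\tfrac12\varrho_x(\beta)\big]+\tfrac12\big(\varrho(\beta)-\varrho(x)\big).$$
The square bracket vanishes. Thus $U_v+\frac12U_{xx}$ equals $\varrho(\beta)/2$ for $|x|<\beta$. It equals $0$ for $|x|>\beta$, where $U=x^+$.

The function $U$ is $C^1$ with locally bounded $U_{xx}$, so Itô's formula applies after mollification. Therefore (2) holds whenever
$$\varrho(\beta(v),v)\le2C'(v)=\frac{2c}{(1-v)^2}.\tag{3}$$

**Cosine envelope.** Put $\lambda=2\cos\omega$ and $\varrho=\cot\omega\;e^{\lambda^2v/2}\cos\lambda x$. The mass is one when $\lambda\beta=\arcsin(e^{-\lambda^2v/2}\sin\omega)$, so $\beta(0)=b$. Convexity of the exponential gives $e^{\lambda^2v}\le\sin^2\omega+e^{4v}\cos^2\omega$. Hence
$$\varrho(\beta,v)^2=\cot^2\omega\,(e^{\lambda^2v}-\sin^2\omega)\le4c^2e^{4v}\le\frac{4c^2}{(1-v)^4},$$
which is (3).

**Gaussian envelope.** Put $\beta=b\sqrt{1-v}$ and
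$$\varrho=\frac{\phi(x/\sqrt{1-v})}{(2\Phi(b)-1)\sqrt{1-v}}.$$
Then $\varrho(\beta,v)=2c/\sqrt{1-v}$, which satisfies (3). ∎

### A.2 Proof of Theorem 4.3

Given the current state, assign independent variables $V_i$ to the arms. Set $V_i=R_i$ before generation. Afterwards, set $V_i=X_i+\kappa_iN_{i,v}$, where $v$ is the normalized clock. Define the potential $\Psi=\mathbb E\max(0,V_1,\dots,V_K)$.

With $Y=\max(0,\max_{j\ne i}V_j)$, we have $\Psi=\mathbb EY+\mathbb E(V_i-Y)^+$. Condition on $Y$. By (1), generating arm $i$ raises $\Psi$ by at most $g_i$. By (2), probing it raises $\Psi$ in expectation by at most the cost of the probe.

So $\Psi$ minus the accumulated cost is a supermartingale, over a bounded number of steps. At termination, $\Psi\ge0$ and $\Psi\ge\mathbb EV_i=X_i$ for every generated arm. The utility is therefore at most the initial potential. ∎

## B Supplementary for Section 6.1

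### B.1 Proof of Lemma 6.1

For the cosine envelope, it suffices to prove (i) and $\theta b\le1.15s$. Part (iii) is then immediate. For (ii), the density of $N$ decreases on $[0,b]$, so for $0\le x\le\theta b$,
$$\mathbb P(0\le\theta N\le x)\ge\frac{x}{2\theta b}\ge\frac{x}{2.3s}\ge\frac{x\phi(0)}s\ge\mathbb P(0\le sZ\le x).$$

**Case 1: $c\ge0.22$.** The choice of $s$ gives $f(su_0)=0$. Since $f$ decreases and $u_0<1.15$, it suffices to show $\theta b\le su_0$.

Put $z=1-s^2$. From $4cb=\omega\cot\omega$ and $c=z\psi_0/s$, we get
$$\theta b=su_0\,\frac{\omega\cot\omega}{z}.$$
We have $z/\sqrt{1-z}=c/\psi_0>1.32$, so $z>0.71$. Consequently $z^4/(1+z+z^2)>0.114>4\psi_0^2$. With $w=\cos^2\omega$,
$$\frac{w^2}{1-w}=4c^2=\frac{4\psi_0^2z^2}{1-z}\le\frac{z^6}{1-z^3},$$
so $w\le z^3$.

Next, $\omega\le\sin\omega\,\cos^{-1/3}\omega$. Indeed, both sides vanish at $0$, and the right side has derivative $\frac23\cos^{2/3}\omega+\frac13\cos^{-4/3}\omega\ge1$ by the AM–GM inequality. Thus $\omega\cot\omega\le w^{1/3}\le z$, as required.

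**Case 2: $0.1\le c<0.22$.** Here $C(s^2)=c/3$. Restricting the expectation in $f$ to $\{Z>0.9\}$ gives
$$f(\theta b)\ge\tfrac12\phi(0.9)-\theta b\,\bar\Phi(0.9)-\tfrac c3\ge0.133-0.0746\,b-\tfrac c3.\tag{4}$$
We have $b=\arcsin\sigma/(2\sqrt{1-\sigma^2})$, where $\sigma=\sin\omega=\sqrt{1+c^2}-c$. The first expression is a power series in $\sigma$ with nonnegative coefficients. Also, $\sigma$ is convex and decreasing in $c$. Hence $b$ is convex and decreasing in $c$, and the right side of (4) is concave in $c$.

At the endpoints, $b(0.1)=1.3296\ldots<1.33$ and $b(0.22)=0.785\ldots<0.79$. The right side of (4) exceeds $0.0004$ at both, which proves (i). Also, $\theta b<0.54<1.15s$.

**Case 3: $c<0.1$.** The function $\phi(b)/(4\Phi(b)-2)$ decreases in $b$ and equals $0.1062\ldots$ at $1.3$. So $b>1.3$. Put $k=0.675>\theta/s$. Since $C(s^2)=9c/16$, part (i) follows from
$$\frac{\psi(kb)}{\phi(b)}\,(4\Phi(b)-2)\ge\frac{15}{16}.\tag{5}$$
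At $b=1.3$, we have $\psi(kb)=0.1046\ldots$, and the left side exceeds $0.98$.

Sampford's inequality [17] states that $\bar\Phi(u)/\phi(u)<4/(3u+\sqrt{u^2+8})$ for $u\ge0$. Equivalently, $\bar\Phi(u)/\psi(u)<(u+\sqrt{u^2+8})/2$. Therefore
$$\frac d{db}\log\frac{\psi(kb)}{\phi(b)}\ge b-\frac k2\Big(kb+\sqrt{k^2b^2+8}\Big).$$
This is nonnegative when $b^2(1-k^2)\ge2k^2$, which holds for $b\ge1.3$. This proves (5).

For $x=st\ge0$, symmetric truncation gives $\mathbb P(\theta N>x)\le\bar\Phi(x/\theta)\le\bar\Phi(t/k)$. This proves (ii). The normal hazard rate increases, so $\bar\Phi(t/k)/\bar\Phi(t)$ decreases for $t\ge0$. At $t=1.15$, it is below $0.0446/0.125<\theta$. This proves (iii). ∎

### B.2 Proof of Lemma 6.2

If $\mu\ge b$, then $\theta R\le\theta(\mu+b)\le0.81\mu\le\mu-g=R'$.

Suppose $\mu<b$. Put $F(x)=\mathbb E(\theta N-x)^+$, $x=y-\theta\mu\ge-\theta b$ and $m=(1-\theta)\mu$. By (1), we must show
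$$(f(x-m)-g)^+\ge(F(x)-\theta g)^+.\tag{6}$$
The right side vanishes for $x\ge\theta b$, so assume $|x|\le\theta b$.

Both $sZ$ and $\theta N$ are symmetric, so $f-F$ is even. By Lemma 6.1(ii), it is nonincreasing on $[0,\infty)$. By Lemma 6.1(i), it is nonnegative at $\theta b$. Hence $f(x)\ge F(x)$.

If $x\le1.15s$, then $-f'(x)=\bar\Phi(x/s)\ge\bar\Phi(1.15)>1/8$. Convexity gives
$$f(x-m)\ge f(x)+m/8\ge F(x)+(1-\theta)g,$$
which implies (6).

If $x>1.15s$, integrate Lemma 6.1(iii) from $x$ to $\theta b$. This gives
$$F(x)\le\theta\big(f(x)-f(\theta b)\big)\le\theta f(x-m).$$
So the right side of (6) is at most $\theta$ times the left side. ∎

## C Proof of Lemma 6.3

### C.1 Part (i): scaling

Multiply utilities by $c$ and clocks by $c^2$. The posterior means remain standard Brownian motions. The cost becomes $v/(1-v/c^2)$ for $v<c^2$. This is at least $v$, so $cW_r\le\widetilde W_r(K)$.

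The cost also converges to $v$ uniformly on bounded intervals. So each policy of the linear model is feasible for large $c$, and its utility is recovered in the limit. ∎

### C.2 Part (ii): many arms

**One probe.** Let $y=\theta/4$. The reward is at most $y+\sum_i(X_i-y)^+$, where the sum runs over probed arms. Consider a probe of variance $s^2$, and put $u=y/s$. Given the past, its contribution to this sum, net of cost, has mean
$$s\psi(y/s)-s^2=s^2\Big(\frac{u\psi(u)}y-1\Big)\le0.\tag{7}$$
Hence $\widetilde W_1(K)\le\theta/4$.

**Unlimited probes.** Fix $0<y<1/4$, and let $\tau$ be the exit time of $B$ from $(y-\frac14,y+\frac14)$. The upper end is reached first with probability $2(\frac14-y)$, and $\mathbb E\tau=\frac1{16}-y^2$. Thus
$$\mathbb E(B_\tau-y)^+-\mathbb E\tau=(\tfrac14-y)^2>0.\tag{8}$$
Round $\tau$ up to a fine grid and truncate it at a large grid point. The resulting rule uses boundedly many probes. It converges to $\tau$ in $L^1$, so the left side of (8) can be kept positive.

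Apply this rule to successive arms, and accept the first that ends above $y$. Each visited arm is accepted with some probability $p>0$ and contributes at least $yp$ in expected net utility. The total is at least $y(1-(1-p)^K)$. Let $K\to\infty$ and then $y\uparrow1/4$. ∎

**Large generation costs.** Take one arm with $\kappa=1$ and $\mu=g=\theta/(4c)$. After scaling, its reward net of generation is $(y+B)^+-y=B+(-B-y)^+$, with $y=\theta/4$. By symmetry, (7) gives $W_1=0$, and (8) gives $W_\infty>0$ for large $c$.

### C.3 Part (iii): two arms

**The value function.** Let $\ell$ solve $\ell'=1/(2\ell)-2$ on $[-\frac14,\infty)$, with $\ell(-\frac14)=\frac12$. Then $\frac14<\ell\le\frac12$. Define $H(y)=y+\ell(y)$ for $y\ge-\frac14$, and $H(y)=\frac14$ otherwise. For $y>-\frac14$, with $q=1/(2\ell)\in[1,2)$,
$$H'=q-1,\qquad H''=\frac{q(2-q)}{\ell}\in(0,4],\qquad (H')^2+\ell H''=1.$$

For a state $X\in\mathbb R^2$, let $x$ be its larger coordinate and $y$ its smaller one. Define
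$$G(X)=\begin{cases}x+\big((H(y)-x)^+\big)^2,&x\ge-\frac14,\\0,&x<-\frac14,\end{cases}\qquad\mathcal C=\{-\tfrac14<x<H(y)\}.$$
On the diagonal inside $\mathcal C$, both partial derivatives equal $1-2\ell$. The gradients also agree across $x=-\frac14$, $y=-\frac14$ and $x=H(y)$. So $G$ is $C^1$ with a Lipschitz gradient. Moreover, $0\le G-x^+\le\frac14$, and $G=x^+$ outside $\mathcal C$.

Let $\delta=1-\frac12\partial^2G$, with the derivative taken along the coordinate being probed. Almost everywhere along that coordinate:

- $\delta=0$ for the leader in $\mathcal C$;
- $\delta=1-(H')^2-(H-x)H''=(x-y)H''(y)$ for the trailing arm in $\mathcal C\cap\{y>-\frac14\}$;
- $\delta=1$ otherwise.

In particular, $0\le\delta\le1$.

Concatenate the probes of a policy into one continuous path $(X_t)_{t\le\tau}$, indexed by total variance. We may assume the policy collects $x_\tau^+$ at the end. Itô's formula gives
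$$\Lambda:=G(0,0)-\text{utility}=\mathbb E\int_0^\tau\delta_t\,dt+\mathbb E\big[G(X_\tau)-x_\tau^+\big].\tag{9}$$

**Attaining $G(0,0)$.** While the state is in $\mathcal C$, probe the leader with variance $h$. Stop at total variance $L$, a multiple of $h$, at the latest. Call a probe *critical* if its path leaves $(-\frac14,H(z))$, where $z$ is the resting coordinate.

During a noncritical probe with current displacement $B$, we have $\delta\le4|B|$. Indeed, $\delta=0$ while the moving arm leads. When it trails, $x-y\le|B|$, and either $\delta=(x-y)H''$ or $x-y>\frac14$.

A probe that ends outside the interval is the last probe of its arm, so this happens at most twice. By the reflection principle, the expected number of critical probes is at most four. Hence
$$\Lambda\le4L\sqrt h+4h+\tfrac14\,\mathbb P(\tau=L).$$
For small $h$, the utility is therefore at least $-1$. It is also at most $\sqrt{\mathbb E\tau}-\mathbb E\tau$. So $\mathbb E\tau\le3$ and $\mathbb P(\tau=L)\le3/L$. Let $h\to0$ and then $L\to\infty$. Together with (9), this gives $\widetilde W_\infty(2)=G(0,0)=\ell(0)^2>0$.

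**The loss with $r$ probes per arm.** On the square $S=[-\frac18,\frac18]^2\subset\mathcal C$, we have $G-x^+\ge\frac1{64}$ and $H''\ge a_0$, for a constant $a_0>0$. We may assume $\Lambda\le\frac1{128}$, since otherwise there is nothing to prove. By (9), the path then reaches $\partial S$ with probability at least $\frac12$.

Let $\sigma$ be the earlier of $\tau$ and this hitting time. Let $D$ be the difference of the two coordinates. Since $|D_\sigma|\le\frac14$,
$$\mathbb E|D_\sigma|\ge4\,\mathbb ED_\sigma^2=4\,\mathbb E\sigma=4\,\mathbb E\|X_\sigma\|^2\ge\tfrac1{32}.\tag{10}$$

Let $[t_{j-1},t_j]$, for $j\le2r$, be the probe intervals stopped at $\sigma$. Pad them with intervals of length zero if necessary. On interval $j$, let $D^j=\pm D$ be the moving coordinate minus the resting one. Let $A_j$ be the event that $D$ visits zero in this interval. Put
$$O_j=(D^j_{t_j})^-\mathbf 1_{A_j},\qquad m_j=\mathbb EO_j.$$
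Until the first zero in the interval, $|D|$ is a martingale. After it, $D^j$ is a martingale started at zero. Optional stopping gives
$$\mathbb E|D_{t_j}|-\mathbb E|D_{t_{j-1}}|=\mathbb E\big[|D_{t_j}|\mathbf 1_{A_j}\big]=2m_j.$$
So $\sum_jm_j\ge\frac1{64}$ by (10).

On this interval, $\delta\ge a_0(D^j)^-$. Apply Itô's formula to $d\mapsto(d^-)^3/3$ from the first zero onwards, and then Jensen's inequality:
$$\mathbb E\int_{t_{j-1}}^{t_j}\delta_t\,dt\ge\frac{a_0}3\,\mathbb EO_j^3\ge\frac{a_0}3\,m_j^3.$$
Summing over $j$ and using convexity,
$$\Lambda\ge\frac{a_0}{3\cdot64^3\,(2r)^2}.$$
Dividing by $G(0,0)$ proves (iii). ∎

## D Proof of the Upper Bound in Theorem 6.5

Write $W=W_\infty$. Fix a policy with boundedly many probes and utility at least $(1-\varepsilon)W$. Let $J$ be its expected judging cost. Let $X$ be the posterior mean of its returned response, with $X=0$ on abstention.

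**Expected cost.** Run the same policy on the paths $2B_i(v/4)$. Since $\mu_i\ge0$, the expected reward is at least $\mathbb EX/2$. Since $C_i$ is convex, the expected cost is at most $J/4$. Thus
$$W\ge\tfrac12(\mathbb EX-J)+\tfrac14J,$$
and so $J\le4W$.

**Second moment.** Let $\rho_i=\min(\kappa_i,\kappa_i^4/c_i)$. One probe of arm $i$ with standard deviation $\rho_i/8$ earns at least $\rho_i(\phi(0)/8-1/63)\ge\rho_i/30$. So $\rho_i\le30W$. Returning arm $i$ unprobed shows that $\mu_i\le W$.

Every clock value satisfies $v\le\rho_i^2+\rho_iC_i(v)$. With $v_i$ denoting the final clocks,
$$\mathbb EX^2\le2W^2+2\sum_i\mathbb Ev_i=O(KW^2).$$

**Buying ahead.** Use the spending levels $(\varepsilon W/K)(1+\varepsilon)^j$, for $j=0,1,\dots$, up to the first level that exceeds $KW/\varepsilon^2$. There are $O(\varepsilon^{-1}\log(K/\varepsilon))$ levels.

Simulate the policy. Whenever it requests a clock value beyond what has been bought for an arm, make one probe. This probe brings the arm's total spending to the lowest sufficient level. Supply the requested values by sampling Brownian bridges between known points of the path. This preserves the joint law of the simulated run and the qualities. If a request exceeds the top level, abstain.

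The expected cost is at most $\varepsilon W+(1+\varepsilon)J\le J+5\varepsilon W$. By Markov's inequality, the simulation is abandoned with probability at most $4\varepsilon^2/K$. By Cauchy–Schwarz, the reward lost on that event is $O(\varepsilon W)$.

The new policy therefore earns $(1-O(\varepsilon))W$, and it probes each arm at most once per level. Rescaling $\varepsilon$ by a constant completes the proof. ∎
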